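# The Evaluation Cost of the Inexact Modified Subgradient Algorithm with Certified Lipschitz Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the function evaluations of the inexact modified subgradient (IMSG) algorithm when the data are Lipschitz on a cube and every subproblem tolerance must be certified from function values and a strict Lipschitz bound. We show that the step-size conditions in the original convergence theorem drive every infinite run to the boundary of the dual solution set. Such a run costs at least as much as one subproblem at its limit. For semialgebraic data a standard search matches this bound, provided the tolerances do not fall too fast.

For smooth nondegenerate problems with $n$ variables, $m$ equality constraints and interior subproblem minimizers, accuracy $\varepsilon$ costs at least order $\varepsilon^{-n/2}$ with exact subproblems. The inexact runs above cost at least order $\varepsilon^{-(2n-m+1)/4}$. Under quadratic growth at the limit, the standard search attains this order, unless an infeasible point ties with the solution, in which case it costs $\varepsilon^{-n/2}$. The best order for any certified method is $\varepsilon^{-(n-m)/2}$, or $\log(1/\varepsilon)$ if $m=n$. A variant of IMSG with a wider null step attains it.

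**Key words:** Nonconvex optimization, Sharp augmented Lagrangian, Modified subgradient method, Inexact minimization, Lipschitz global optimization, Evaluation complexity.

**Mathematical Subject Classification:** 90C26; 49M29; 90C56; 90C60

## 1 Introduction

Our subject is the equality constrained problem

$$(P)\qquad \min\{f_0(x)\;:\;x\in X,\ f(x)=0\},$$

in which $X\subset\mathbb R^n$ is a cube and $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$ are Lipschitz.

The modified subgradient (MSG) algorithm [9, 3] solves the dual of $(P)$ induced by the sharp augmented Lagrangian. Each of its iterations requires a global minimization. Burachik, Kaya and Mammadov [5] introduced an inexact version, IMSG, and proved its convergence under two step-size conditions, (A1) and (A2) below. Their motive was to save function evaluations, and they observed savings in experiments with a local solver. Later inexact schemes allow other step-sizes, Lagrangians and spaces [4, 6], and a smooth counterpart appears in [2]. To our knowledge, no estimate of the savings is available.

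We ask how many evaluations IMSG needs when its subproblems are solved to a guaranteed tolerance. The answer depends on where the dual iterates lie relative to the dual solution set $S(D)$. Exact minimization requires full accuracy at points outside $S(D)$. Conditions (A1)–(A2) force an infinite run to approach the boundary of $S(D)$ without ever entering the set (Proposition 3.2). The cost of the whole run is then governed by a single integral at its limit (Theorem 3.1).

For smooth nondegenerate problems with interior subproblem minimizers, we obtain the following orders for a certified lower bound within $\varepsilon$ of the optimal value.

| Method | Evaluations |
|---|---|
| MSG, started outside $S(D)$ | at least $\varepsilon^{-n/2}$ |
| IMSG, with an infeasible minimizer at the limit | $\varepsilon^{-n/2}$ |
| IMSG, otherwise | $\varepsilon^{-n/2+(m-1)/4}$ |
| Best certified method | $\varepsilon^{-n/2+m/2}$, or $\log(1/\varepsilon)$ if $m=n$ |

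The IMSG entries are lower bounds for all infinite certified runs under (A1)–(A2). They are attained under quadratic growth at the limit (Theorem 4.1). Thus these runs gain less than half of the available improvement on the exponent $n/2$, and none of it when $m=1$. We also determine how the cost falls when the penalty parameter is raised beyond its limit. Finally, we widen the null step so that the loss disappears. The resulting algorithm is optimal on every feasible Lipschitz instance, up to a factor depending only on $n$ and on the slack in the Lipschitz bound (Theorem 5.1).

The closest earlier work concerns a single global minimization. Integral estimates of its certified cost were given by Hansen, Jaumard and Lu [10] in one variable, and by Bachoc, Cesari and Gerchinovitz [1] in several variables, up to a logarithm; see also the recent preprint [18]. We need a version for vector-valued data and prove it in Section 2, claiming no novelty for the scalar case. The exponents $n/2$ and $(n-m)/2$ are of the kind familiar from the cluster problem in branch and bound [8, 14, 17, 11]. Our main contribution is the analysis of the entire dual iteration, together with the intermediate exponent that it produces. All the results concern Lipschitz certificates, and do not apply to local solvers or to searches with second-order bounds.

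Section 2 sets up the duality scheme and the cost model. Section 3 estimates the cost of IMSG, and Section 4 computes the exponents for smooth problems. Section 5 presents the optimal variant. Section 6 gives examples, including one in which inexactness yields an exponential saving.

## 2 Duality Framework and Certificates

Throughout, $m\ge1$, Problem $(P)$ is feasible, and $\|\cdot\|$ is the Euclidean norm. For $z=(u,c)\in\mathbb R^m\times\mathbb R$, let

$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z).$$

The dual problem $(D)$ is to maximize $H$ over $\mathbb R^m\times\mathbb R_+$. Its value $\overline H$ equals the optimal value of $(P)$; see [16, Theorem 11.59] and [5, Section 2].

We rescale $x$, and multiply $f_0$ and $f$ by a common factor, so that $X=[0,1]^n$ and the known Lipschitz bound is $1$. This leaves $S(D)$ unchanged. As in [1], the bound is assumed strict: $f_0$ and $f$ are $(1-\kappa)$-Lipschitz for some $\kappa\in(0,1)$. An *evaluation* at $x$ returns $F(x):=(f_0(x),f(x))$. Values are stored, so each point is counted once. On $\mathbb R\times\mathbb R^m$ we use the norm $|(a,v)|:=\max\{|a|,\|v\|\}$.

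**Definition 2.1** *A finite set $E\subset X$* certifies *a statement about the data if the statement remains true when $F$ is replaced by any $1$-Lipschitz map that agrees with $F$ on $E$.*

For a given number $t$, we certify statements of the form $H(z)\ge t$ and $\overline H\ge t$. The second means that no feasible point has objective value below $t$. Their costs will be measured by

$$W(z,\varepsilon):=\int_X\frac{dx}{(L(x,z)-H(z)+\varepsilon)^n},\qquad J(t):=\int_X\frac{dx}{\max\{f_0(x)-t,\ \|f(x)\|\}^n}.$$

The counting step in the next proof is suggested by size bounds for well-paced point sets [12].

**Lemma 2.1** *There is a constant $C_0=C_0(n,\kappa)$ with the following property. Let $A\subset\mathbb R\times\mathbb R^m$ be nonempty and let $\phi(x):=\operatorname{dist}(F(x),A)$. If $E$ certifies that $F(X)\cap A=\emptyset$, then $\int_X\phi^{-n}\le C_0|E|$.*

**Proof.** The set $E$ is nonempty, since constant maps are $1$-Lipschitz. Put $M:=e^{2/\kappa}$. We claim that

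$$\phi(x)<r\le \frac1{2M}\quad\Longrightarrow\quad r<\|q-x\|<M^2r\ \text{ for some }q\in E. \tag{1}$$

Suppose that this shell misses $E$. Choose $a\in A$ with $|F(x)-a|<r$, and define

$$\chi(y):=\max\Big\{0,\ 1-\frac\kappa2\Big|\log\frac{\|y-x\|}{Mr}\Big|\Big\},\qquad \widetilde F:=(1-\chi)F+\chi a,$$

with $\chi(x):=0$. The function $\chi$ vanishes off the shell, so $\widetilde F=F$ on $E$. On the shell, $|a-F(y)|\le2\|y-x\|$ and the slope of $\chi$ is at most $\kappa/(2\|y-x\|)$. Along any segment in $X$, the derivative of $\widetilde F$ therefore has norm at most $(1-\kappa)+\kappa$ almost everywhere. Hence $\widetilde F$ is $1$-Lipschitz. Since $Mr\le1/2$, some $y\in X$ has $\|y-x\|=Mr$. Then $\widetilde F(y)=a$, a contradiction.

Call a set *$s$-separated* if its points are at mutual distance at least $s$. Let $P(s)$ be the largest size of an $s$-separated subset of $E$. Fix $r\le\bar r:=1/(4M^3)$ and put $R:=2M^4r$. Take a $4R$-separated set $E'\subset E$ of size $P(4R)$, and a maximal $4R$-separated subset $Z$ of $\{\phi<r\}$.

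For $x\in Z$, apply (1) with $r$ and with $2M^2r$. This gives $q,q'\in E$ within distance $R$ of $x$ such that $\|q-q'\|>2r$. At least one of them is at distance $r$ or more from $E'$. Otherwise there would be points of $E'$ within distance less than $r$ of $q$ and of $q'$. These would be less than $4R$ apart, hence equal, which forces $\|q-q'\|<2r$.

Add one such point to $E'$ for each $x\in Z$. The added points are at least $2R$ apart, so $P(r)\ge P(4R)+|Z|$. Let $\Gamma:=8M^4$, and let $\omega_n$ be the volume of the unit ball. Maximality of $Z$ gives

$$\operatorname{vol}\{\phi<r\}\le\omega_n(\Gamma r)^n\,[P(r)-P(\Gamma r)].$$

The function $P$ is nonincreasing and $0\le P\le|E|$, so $\int_0^\infty[P(r)-P(\Gamma r)]\,dr/r\le|E|\log\Gamma$. Consequently,

$$\int_X\phi^{-n}=n\int_0^\infty\frac{\operatorname{vol}\{\phi<r\}}{r^{n+1}}\,dr\le\bar r^{-n}+n\omega_n\Gamma^n|E|\log\Gamma.\qquad\square$$

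**Corollary 2.1**

*(a) If $E$ certifies $H(z)\ge t$, where $t=H(z)-\varepsilon$, then $W(z,\varepsilon)\le C_0|E|$.*

*(b) If $E$ certifies $\overline H\ge t$, then $J(t)\le C_0|E|$.*

**Proof.** For (a), take $A=\{(a,v):a+c\|v\|-\langle u,v\rangle<t\}$. Lowering the first coordinate shows that $\phi\le L(\cdot,z)-t$. For (b), take $A=\{(a,0):a<t\}$. □

For upper bounds we use dyadic subcubes $Q$ of $X$. We write $y_Q$ for the centre of $Q$ and $h_Q$ for half its diameter. To *split* $Q$ is to replace it by its $2^n$ children and evaluate their centres.

**Lemma 2.2** *Let $\phi\ge0$ be measurable and let $\lambda>0$. At most $2(\lambda\sqrt n/2)^n\int_X\phi^{-n}$ dyadic cubes satisfy $\sup_Q\phi\le\lambda h_Q$.*

**Proof.** If $x$ lies in such a cube, then $1/\operatorname{vol}Q\le(\lambda\sqrt n/(2\phi(x)))^n$. Almost every $x$ lies in only one cube of each generation. The sum of $1/\operatorname{vol}Q$ over the counted cubes containing $x$ is thus at most twice this bound. Integrate over $x$. □

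The following search is the usual best-first Lipschitz branch and bound [15, 13, 1]. For $c\ge0$, put $\Lambda(z):=1+c+\|u\|$. This is a Lipschitz constant of $L(\cdot,z)$ for all $1$-Lipschitz data.

**Search$(z,r)$:** Start from the partition $\{X\}$. Select a cube $Q$ minimizing $L(y_Q,z)-\Lambda(z)h_Q$. If $\Lambda(z)h_Q\le r$, return $y_Q$. Otherwise split $Q$ and repeat.

The search terminates for every $r>0$. The selected cube always satisfies $L(y_Q,z)-\Lambda(z)h_Q\le H(z)$, so on termination the centres certify $H(z)\ge L(y_Q,z)-r$. Moreover, every cube that is split satisfies

$$L(x,z)-H(z)+r\le3\Lambda(z)h_Q\qquad\text{for all }x\in Q. \tag{2}$$

By Lemma 2.2, one call uses at most

$$1+2\big(3\sqrt n\,\Lambda(z)\big)^n\,W(z,r) \tag{3}$$

evaluations.

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the problem and the run, but not on $\varepsilon\in(0,1/2]$.

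## 3 The IMSG Algorithm and Its Cost

Write $z_k=(u_k,c_k)$, $H_k:=H(z_k)$, $L_k:=L(x_k,z_k)$ and $g_k:=\overline H-H_k$. We state the algorithm with a fixed deflection $\alpha>0$, as in [5, Section 5]. We omit its stopping test, because our count ends at a prescribed accuracy.

**The IMSG Algorithm:**

**Step 0** Choose $z_0$ with $c_0\ge0$, and set $k=0$.

**Step k.0** Choose $r_k>0$ and find $x_k\in X$ with $L_k\le H_k+r_k$. If $f(x_k)=0$, or if the step-size rule asks for more accuracy, halve $r_k$ and solve again (a *null step*).

**Step k.1** Choose $s_k>0$ and take the *serious step*

$$u_{k+1}:=u_k-s_kf(x_k),\qquad c_{k+1}:=c_k+(1+\alpha)s_k\|f(x_k)\|.$$

Increase $k$ by one and return to Step k.0.

The symbols $x_k$ and $r_k$ refer to the last solve in iteration $k$. The conditions of [5] are the following.

**(A1)** There are $\eta,\theta>0$ such that $s_k\|f(x_k)\|^2\ge\eta g_k+\theta r_k$ for all $k$.

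**(A2)** The sequence $\{s_k\|f(x_k)\|\}$ is bounded.

By [5, Theorem 4.2], if $S(D)\neq\emptyset$ and an infinite run satisfies (A1)–(A2), then $z_k$ converges to some $z_\infty=(u_\infty,c_\infty)\in S(D)$, and $g_k\to0$ and $r_k\to0$.

**Definition 3.1** *Let $S(D)\ne\emptyset$. A run is* admissible *if it has infinitely many serious steps, satisfies (A1)–(A2), and for each $k$ the points evaluated up to iteration $k$ certify $H(z_k)\ge L_k-r_k$. It is* standard *if, in addition, its subproblems are solved by Search and the following holds.*

**(A3)** *There is $\nu>0$ such that $r_k\ge\nu(g_{k-1}+r_{k-1})$ for all $k\geq1$.*

*Let $k(\varepsilon)$ be the first index with $L_k-r_k\ge\overline H-\varepsilon$. The* cost *$N(\varepsilon)$ is the number of points evaluated up to and including iteration $k(\varepsilon)$.*

**Remark 3.1** An admissible run may use any search and may share information between subproblems. Its step-sizes may depend on $\overline H$, although its certificates may not. The stopping test of [5] requires $f(x_k)=0$, so with Search it can be met only if a dyadic centre is exactly feasible. The experiments in [5] use a local solver and finite runs, and are outside our analysis.

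Standard runs exist. They are produced by the practical step-size of [5, Proposition 5.1] with target $\overline H$.

**Proposition 3.1** *Let $S(D)\ne\emptyset$ and $z_0\notin S(D)$. Fix $\mu>0$, $r_{-1}>0$ and $0<\delta<1/(2+\alpha)$. In iteration $k$, call Search with tolerance $r_{k-1}$, and halve the tolerance until $r_k\le\mu(\overline H-L_k)$. Set $s_k:=\delta(\overline H-L_k)/\|f(x_k)\|^2$. The resulting run is standard.*

**Proof.** Suppose $g_k>0$. The test is passed once the tolerance is at most $\mu g_k/(1+\mu)$. Then $L_k<\overline H$, so $f(x_k)\neq0$. Also $g_k\le(1+\mu)(\overline H-L_k)$ and $r_k\le\mu g_k$. Hence (A1) holds with $\eta=\theta=\delta/(1+2\mu)$. Furthermore,

$$g_{k+1}\ge\overline H-L(x_k,z_{k+1})=(1-(2+\alpha)\delta)(\overline H-L_k)\ge\frac{1-(2+\alpha)\delta}{1+\mu}\,g_k>0, \tag{4}$$

so the run is infinite.

Serious steps increase $L(x,\cdot)$ for every $x$, by the Cauchy–Schwarz inequality. For any $(u^*,c^*)\in S(D)$ we therefore have

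$$\overline H-L_k\le L(x_k,(u^*,c^*))-L(x_k,z_0)\le(|c^*-c_0|+\|u^*-u_0\|)\,\|f(x_k)\|.$$

This gives (A2).

Finally, either $r_k=r_{k-1}$ or $2r_k>\mu g_k/(1+\mu)$. Since $g_k$ is nonincreasing, induction gives $r_k\ge\nu_0g_k$ with $\nu_0:=\min\{r_{-1}/g_0,\ \mu/(2+2\mu)\}$. Together with (4) and $r_{k-1}\le\mu g_{k-1}$, this gives (A3). □

Now fix an admissible run and put $\tau_k:=c_\infty-c_k>0$. The update implies $\|u_\infty-u_k\|\le\tau_k/(1+\alpha)$. Hence

$$\frac{\alpha}{1+\alpha}\,\tau_k\|f(x)\|\le L(x,z_\infty)-L(x,z_k)\le2\tau_k\|f(x)\|. \tag{5}$$

This holds with any data in place of $F$. Define the continuous nondecreasing function

$$\gamma(\tau):=\overline H-H(u_\infty,c_\infty-\tau),\qquad\tau\ge0.$$

**Proposition 3.2** *For an admissible run, $\gamma(\tau)>0$ for all $\tau>0$, and $g_k\ge\gamma(\alpha\tau_k/(1+\alpha))$. Thus $z_\infty$ is a boundary point of $S(D)$, and no iterate belongs to $S(D)$.*

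**Proof.** Suppose $\gamma(\tau)=0$ for some $\tau>0$. Then $L(x,z_\infty)\ge\overline H+\tau\|f(x)\|$ on $X$. For large $k$, (5) gives

$$r_k\ge L_k-\overline H\ge\tfrac12\tau\|f(x_k)\|.$$

By (A1), $c_{k+1}-c_k\ge s_k\|f(x_k)\|\ge\theta\tau/2$ for all large $k$. This contradicts the convergence of $c_k$. The bound on $g_k$ follows from the left-hand inequality in (5). □

Our upper bound needs a mild condition on $\gamma$.

**(A4)** $\limsup_{\tau\downarrow0}\gamma(2\tau)/\gamma(\tau)<\infty$.

If $f_0$ and $f$ are semialgebraic, so is $\gamma$. It is then asymptotic at $0$ to a positive multiple of a power of $\tau$ (see [7]), and (A4) holds.

**Theorem 3.1** *(Cost of a Run)*

*(a) Every admissible run satisfies $N(\varepsilon)\ge W(z_\infty,\varepsilon)/C_0$.*

*(b) Every standard run for which (A4) holds satisfies $N(\varepsilon)\asymp W(z_\infty,\varepsilon)$.*

**Proof.** (a) The evaluated points certify $H(z_k)\ge\overline H-\varepsilon$ for $k=k(\varepsilon)$. By (5), they also certify that $H(z_\infty)$ is at least this number. Apply Corollary 2.1(a).

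(b) The sequence $\tau_k$ is bounded and $\gamma$ is positive and continuous on $(0,\infty)$. By (A4) and Proposition 3.2, there is therefore a constant $K$ such that $\gamma(4\tau_k)\le Kg_k$ for all $k$. Using the right-hand inequality in (5), we get

$$2L(x,z_k)\ge L(x,z_\infty)+\big[L(x,z_\infty)-4\tau_k\|f(x)\|\big]\ge L(x,z_\infty)+\overline H-Kg_k.$$

Equivalently,

$$L(x,z_\infty)-\overline H\le2\big(L(x,z_k)-\overline H\big)+Kg_k. \tag{6}$$

Let $1\le k\le k(\varepsilon)$. Then $g_{k-1}+r_{k-1}\ge\overline H-L_{k-1}+r_{k-1}>\varepsilon$, and $g_{k-1}\geq g_k$. By (A3), every tolerance $r$ used in iteration $k$ satisfies $r\ge r_k\ge\nu\max\{g_k,\varepsilon\}$.

Suppose $Q$ is split in this iteration. By (6) and (2), for all $x\in Q$,

$$L(x,z_\infty)-\overline H+\varepsilon\le2\big(L(x,z_k)-H_k\big)+\frac{K+1}{\nu}\,r\le\lambda h_Q.$$

Here $\lambda$ is independent of $k$ and $\varepsilon$, because $\Lambda(z_k)$ is bounded. Lemma 2.2 now shows that the number of distinct cubes split in all these iterations is $\lesssim W(z_\infty,\varepsilon)$. Iteration $0$ has a fixed cost, and $W(z_\infty,\varepsilon)\gtrsim1$. This proves the upper bound. □

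**Remark 3.2** In case (b), a primal point can be obtained at the same order of cost, using the perturbation in [5, Remark 4.2]. Fix $\beta>0$, let $k=k(\varepsilon)$ and $\tilde z:=(u_k,c_k+\beta)$, and let $\tilde x$ be returned by Search$(\tilde z,\varepsilon)$. Since $g_k\le\varepsilon$ and $H_k+\beta\|f(\tilde x)\|\le L(\tilde x,\tilde z)\le\overline H+\varepsilon$, we have

$$\|f(\tilde x)\|\le2\varepsilon/\beta,\qquad f_0(\tilde x)\le\overline H+\varepsilon+2\|u_k\|\varepsilon/\beta.$$

Also $L(x,z_k)-\overline H\le L(x,\tilde z)-H(\tilde z)$, so (6) gives $W(\tilde z,\varepsilon)\lesssim W(z_\infty,\varepsilon)$. The cost bound follows from (3).

**Remark 3.3** In computations, exact MSG means using the final tolerance throughout [5, Section 6.1]. With $r_0=\varepsilon$, Corollary 2.1(a) shows that its first subproblem already costs at least $W(z_0,\varepsilon)/C_0$.

## 4 Exponents for Smooth Problems

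Throughout this section we assume the following.

**(R)** The data are $C^2$. Problem $(P)$ has a unique solution $\bar x$, which is interior to $X$, and $f'(\bar x)$ has rank $m$. Let $\bar u$ be the Lagrange multiplier, so that $\ell:=f_0-\langle\bar u,f\rangle$ is stationary at $\bar x$. The Hessian $\nabla^2\ell(\bar x)$ is positive definite on $\ker f'(\bar x)$.

Near $\bar x$ we use the $C^2$ coordinates $(w,v)$, where $v=f(x)$ and $w\in\mathbb R^{n-m}$ is the orthogonal projection of $x-\bar x$ onto $\ker f'(\bar x)$. On a small product of balls $U$, Taylor's formula gives

$$\begin{gathered}|\ell(w,v)-\overline H|\lesssim\|w\|^2+\|v\|^2,\qquad \ell(w,0)-\overline H\asymp\|w\|^2,\\ |\ell(w,v)-\ell(w,0)|\lesssim(\|w\|+\|v\|)\|v\|.\end{gathered}\tag{7}$$

In particular, $f_0\ge\overline H-C\|f\|$ on $U$ for some $C$. Off $U$, the function $\max\{f_0-\overline H,\|f\|\}$ is bounded away from zero. Hence $(0,c)\in S(D)$ for large $c$. We shall also use the identity

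$$L(x,z)=\ell(x)+c\|f(x)\|-\langle u-\bar u,f(x)\rangle. \tag{8}$$

**Lemma 4.1** *Every $(u,c)\in S(D)$ satisfies $c\ge\|u-\bar u\|$. For an admissible run, exactly one of the following holds.*

*(I) $L(\cdot,z_\infty)$ has an infeasible minimizer.*

*(II) $\bar x$ is the only minimizer of $L(\cdot,z_\infty)$, and $c_\infty=\|u_\infty-\bar u\|>0$.*

**Proof.** Let $\xi:=u-\bar u$. At $(w,v)=(0,t\xi)$ with $t\downarrow0$, (7) and (8) give $L-\overline H=t\|\xi\|(c-\|\xi\|)+O(t^2)$. This proves the first assertion.

A feasible minimizer of $L(\cdot,z_\infty)$ solves $(P)$. So if (I) fails, $\bar x$ is the only minimizer. Suppose then that $d:=c_\infty-\|u_\infty-\bar u\|>0$. By (7) and (8), $L(x,z_\infty)-\overline H\ge\frac d2\|f(x)\|$ in a neighbourhood of $\bar x$. Outside this neighbourhood, $L(\cdot,z_\infty)-\overline H$ is bounded away from zero. Hence $\gamma(\tau)=0$ for small $\tau>0$, contrary to Proposition 3.2. Finally, $c_\infty>c_0\ge0$. □

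In case (II) the penalty term vanishes along one ray of constraint values and grows quadratically across that ray. The next lemma computes the resulting integral. For $\beta\in[0,1]$, define

$$G_\beta(w,v):=\|w\|^2+\|v\|^2+(\|v\|-v_1)+\beta\|v\|,$$

$$\Psi(\beta,\varepsilon):=(\beta+\sqrt\varepsilon)^{-(m+1)/2}\times\begin{cases}\varepsilon^{-(n-m)/2},&m<n,\\ \log(2+\beta^2/\varepsilon),&m=n.\end{cases}$$

Observe that $\Psi\gtrsim1$ and $\Psi(0,\varepsilon)\asymp\varepsilon^{-(2n-m+1)/4}$.

**Lemma 4.2** *Uniformly in $\beta\in[0,1]$, we have $\int_U(G_\beta+\varepsilon)^{-n}\,dw\,dv\asymp\Psi(\beta,\varepsilon)$.*

**Proof.** Let $V(s)$ be the volume of $U\cap\{G_\beta\le s\}$. For $0<s\le1$ put $\rho:=s/(\beta+\sqrt s)$, so that $s/2\le\rho\le\sqrt s$. Write $v=(v_1,v')$.

If $G_\beta\le s$, then $\|w\|\le\sqrt s$ and $\|v\|\le2\rho$. Moreover,

$$\|v'\|^2=(\|v\|-v_1)(\|v\|+v_1)\le4\rho s.$$

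Conversely, suppose $\|w\|\le\sqrt s$, $\rho\le v_1\le2\rho$ and $\|v'\|^2\le\rho s$. Then $\|v\|\le3\rho$ and $\|v\|-v_1\le s/2$, so $G_\beta\le14s$. Since $G_\beta$ is convex and vanishes at the origin, scaling this set by $1/14$ puts it inside $\{G_\beta\le s\}$.

For small $s$ these sets lie in $U$. Therefore, on $(0,1]$,

$$V(s)\asymp s^{(n-m)/2}\,\rho\,(\rho s)^{(m-1)/2}=s^{(n+m)/2}(\beta+\sqrt s)^{-(m+1)/2}.$$

The required integral equals $n\int_0^\infty V(s)(s+\varepsilon)^{-n-1}ds$. The range $s\le\varepsilon$ contributes at most a constant times the range $[\varepsilon,2\varepsilon]$, and the range $s\ge1$ contributes $O(1)$. The integral is thus comparable to

$$\int_\varepsilon^1s^{-(n-m)/2}(\beta+\sqrt s)^{-(m+1)/2}\,\frac{ds}s.$$

If $m<n$, this is comparable to its part over $[\varepsilon,2\varepsilon]$. If $m=n$, split the range at $\max\{\varepsilon,\beta^2\}$. In both cases we obtain $\Psi(\beta,\varepsilon)$. □

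We first compute the two costs with which IMSG is to be compared.

**Proposition 4.1**

*(a) If $L(\cdot,z)$ has an infeasible minimizer interior to $X$, then $W(z,\varepsilon)\gtrsim\varepsilon^{-n/2}$. This applies whenever $z\notin S(D)$ and some minimizer is interior.*

*(b) $J(\overline H-\varepsilon)\asymp\Psi(1,\varepsilon)$. This is of order $\varepsilon^{-(n-m)/2}$ if $m<n$, and $\log(1/\varepsilon)$ if $m=n$.*

**Proof.** (a) Near such a minimizer, $L(\cdot,z)$ is $C^2$, and its gradient vanishes at the minimizer. Hence $L(\cdot,z)-H(z)\le\varepsilon$ on a ball of radius $\asymp\sqrt\varepsilon$. If $z\notin S(D)$, then $H(z)<\overline H$, so every minimizer is infeasible.

(b) On $U$ we have $f_0(w,v)=\ell(w,0)+O(\|v\|)$. By (7),

$$\max\{f_0-\overline H+\varepsilon,\ \|v\|\}\asymp\|w\|^2+\|v\|+\varepsilon\asymp G_1+\varepsilon.$$

The complement of $U$ contributes $O(1)$ to $J$. Apply Lemma 4.2. □

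The matching upper bounds for IMSG use quadratic growth at the limit.

**(A5)** The set $\Sigma$ of minimizers of $L(\cdot,z_\infty)$ is finite, and $L(x,z_\infty)-\overline H\ge\sigma\operatorname{dist}(x,\Sigma)^2$ on $X$ for some $\sigma>0$.

**Theorem 4.1** *(Exponents) Assume (R). Consider an admissible run for which the minimizers of $L(\cdot,z_\infty)$ are interior to $X$.*

*(a) In case (I), $N(\varepsilon)\gtrsim\varepsilon^{-n/2}$. In case (II), $N(\varepsilon)\gtrsim\varepsilon^{-(2n-m+1)/4}$.*

*(b) If the run is standard and (A5) holds, both estimates in (a) hold with $\asymp$.*

*(c) In case (II), under (A5), the smallest set certifying $H(u_\infty,c_\infty+\beta)\ge\overline H-\varepsilon$ has size $\asymp\Psi(\beta,\varepsilon)$, uniformly in $\beta\in[0,1]$.*

**Proof.** *Case (I).* The lower bound follows from Theorem 3.1(a) and Proposition 4.1(a). Under (A5),

$$W(z_\infty,\varepsilon)\le|\Sigma|\int_{\mathbb R^n}(\sigma\|x\|^2+\varepsilon)^{-n}dx\lesssim\varepsilon^{-n/2}.$$

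If $\hat x$ is an infeasible minimizer, then $\tau\|f(\hat x)\|\le\gamma(\tau)\le\tau\max_X\|f\|$. So (A4) holds, and Theorem 3.1(b) applies.

*Case (II).* Rotate $\mathbb R^m$ so that $u_\infty-\bar u=c_\infty e_1$. The point $z^\beta:=(u_\infty,c_\infty+\beta)$ is a dual solution. By (8), on $U$,

$$L(x,z^\beta)-\overline H=(\ell-\overline H)+c_\infty(\|v\|-v_1)+\beta\|v\|. \tag{9}$$

By (7), this is $\lesssim G_\beta$. Lemma 4.2 gives $W(z^\beta,\varepsilon)\gtrsim\Psi(\beta,\varepsilon)$. Taking $\beta=0$ in Theorem 3.1(a) completes the proof of (a).

Now assume (A5). Then $\|w\|^2+\|v\|^2\lesssim L(x,z_\infty)-\overline H$ on $U$. Using (7) and (9) with $\beta=0$, the same bound holds for $\|v\|-v_1$. Hence the left-hand side of (9) is $\asymp G_\beta$ on $U$, uniformly in $\beta$. It is bounded away from zero off $U$. Therefore $W(z^\beta,\varepsilon)\asymp\Psi(\beta,\varepsilon)$, and (c) follows from Corollary 2.1(a) and (3).

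It remains to check (A4). Since $\|f(x)\|\le\|x-\bar x\|$, (A5) gives

$$\gamma(\tau)\le\max_{t\ge0}\,(\tau t-\sigma t^2)=\frac{\tau^2}{4\sigma}.$$

At $(w,v)=(0,te_1)$ with $t>0$, (9) gives $L(x,z_\infty)-\overline H=O(t^2)$. Taking $t$ to be a small multiple of $\tau$ shows that $\gamma(\tau)\gtrsim\tau^2$ for small $\tau$. Thus (A4) holds, and Theorem 3.1(b) proves (b). □

The case that occurs can often be identified before the run starts.

**Corollary 4.1** *Assume (R).*

*(a) Suppose $\ell(x)-\overline H\ge\sigma\|x-\bar x\|^2$ on $X$ for some $\sigma>0$. Then every standard run has $N(\varepsilon)\asymp\varepsilon^{-(2n-m+1)/4}$, and no admissible run has a smaller order of cost.*

*(b) Suppose $c_0>\|u_0-\bar u\|$ and $L(\cdot,z_0)>\overline H$ on the boundary of $X$. Then every admissible run has $N(\varepsilon)\gtrsim\varepsilon^{-n/2}$.*

**Proof.** (a) By Lemma 4.1 and (8), $L(\cdot,z_\infty)\ge\ell$. So (II) and (A5) hold.

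(b) The quantity $c_k-\|u_k-\bar u\|$ is nondecreasing, which excludes (II). By (5), the minimizers of $L(\cdot,z_\infty)$ are interior. □

**Remark 4.1** In case (II), $c_\infty$ is the least exact penalty parameter for the multiplier $u_\infty$. Theorem 4.1(c) gives the price of staying close to it. An increase $\beta\le\sqrt\varepsilon$ leaves the order of cost unchanged. Larger increases reduce it, and any fixed $\beta>0$ gives the optimal order in Proposition 4.1(b).

## 5 A Null Step Rule with Optimal Cost

We return to the Lipschitz setting of Section 2, and no longer assume (R) or $S(D)\ne\emptyset$.

The proof of Proposition 3.2 shows the source of the loss. IMSG takes a serious step for every nonzero residual, even one that is smaller than the resolution of the search. We shall answer such a residual with a null step. The refinement rule below is ordinary Lipschitz branch and bound. What matters is that the dual updates can be interleaved with it without further evaluations.

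For a dyadic cube $Q$, define

$$B(Q,z):=\min\big\{a+c\|v\|-\langle u,v\rangle\;:\;|(a,v)-F(y_Q)|\le2h_Q\big\}.$$

This is a lower bound for $L(\cdot,z)$ on $Q$, valid for all $1$-Lipschitz data with the same value at $y_Q$.

**The Branching IMSG Algorithm:**

**Step 0** Choose $\alpha,\delta>0$ and $z_0$ with $c_0\ge\|u_0\|$. Start from the partition $\{X\}$, and set $k=0$.

**Step k.0** Select a cube $Q$ of the current partition minimizing $B(Q,z_k)$, and call the minimum $b$. Set $x_k:=y_Q$ and $r_k:=L_k-b$. If $\|f(x_k)\|\le4h_Q$, split $Q$ and repeat this step (a null step).

**Step k.1** Take the serious step of IMSG with $s_k:=\delta/\|f(x_k)\|$. Keep the partition, increase $k$ by one, and return to Step k.0.

The centres certify $H(z_k)\ge b=L_k-r_k$, so $x_k$ is a certified $r_k$-minimizer. We call a point $x\in X$ *$\varepsilon$-optimal* if $\|f(x)\|\le\varepsilon$ and $f_0(x)\le\overline H+\varepsilon$.

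**Theorem 5.1** *(Optimality) There is a constant $C_1=C_1(n,\kappa)$ such that the following hold.*

*(a) The bound $b$ is nondecreasing and tends to $\overline H$. For $t<\overline H$, it reaches $t$ within $1+2(5\sqrt n)^nJ(t)$ evaluations. This is at most $C_1|E|$ for every set $E$ certifying $\overline H\ge t$.*

*(b) At a null step, $x_k$ is $4h_Q$-optimal. A null step with $4h_Q\le\varepsilon$ is reached within $C_1|E|$ evaluations, for every set $E$ that certifies one of its own points to be $(\varepsilon/8)$-optimal.*

*(c) There are finitely many serious steps if and only if $S(D)\ne\emptyset$. In that case the last dual iterate belongs to $S(D)$.*

**Proof.** The update gives $d_k:=c_k-\|u_k\|\ge k\alpha\delta$. At a null step, therefore,

$$\|f(y_Q)\|\le4h_Q,\qquad f_0(y_Q)-2h_Q\le b\le\overline H. \tag{10}$$

At a serious step, $2h_Q<\|f(y_Q)\|/2$, so

$$\overline H\ge b\ge f_0(y_Q)+\tfrac12(d_k-1)\|f(y_Q)\|. \tag{11}$$

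By (11), each cube causes only finitely many serious steps. Hence there are infinitely many null steps. Each cube is split at most once, so $h_Q\to0$ along the null steps.

(a) A serious step increases $c\|v\|-\langle u,v\rangle$ for every $v$. Also, the ball defining $B$ for a child is contained in the ball for its parent. Thus $b$ is nondecreasing.

If $Q$ is split while $b<t$, then (10) gives $\max\{f_0-t,\|f\|\}\le5h_Q$ on $Q$. By Lemma 2.2,

$$\text{at most }1+2(5\sqrt n)^nJ(t)\text{ evaluations are made while }b<t. \tag{12}$$

For $t<\overline H$ the integrand of $J(t)$ is bounded. So $b$ reaches every such $t$. The comparison with $|E|$ follows from Corollary 2.1(b), with $C_1:=1+2(5\sqrt n)^nC_0$.

(b) The first assertion is (10). Let $E$ certify that $\hat x\in E$ is $(\varepsilon/8)$-optimal. Then $E$ certifies $\overline H\ge t$ with $t:=f_0(\hat x)-\varepsilon/8$.

Consider a null step that precedes the first null step with $4h_Q\le\varepsilon$. Every cube in the current partition has half-diameter greater than $\varepsilon/8$. Let $Q^*$ be one that contains $\hat x$. Then $\|f(y_{Q^*})\|\le2h_{Q^*}$, so $v=0$ is allowed in the definition of $B(Q^*,z_k)$. Hence

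$$b\le f_0(y_{Q^*})-2h_{Q^*}\le f_0(\hat x)-h_{Q^*}<t.$$

Now apply (12) and Corollary 2.1(b).

(c) If $(u^*,c^*)\in S(D)$, then $f_0\ge\overline H-(c^*+\|u^*\|)\|f\|$ on $X$. By (11), a serious step requires $k\alpha\delta\le d_k\le1+2(c^*+\|u^*\|)$. Conversely, if $z$ is the last dual iterate, then $H(z)\ge\lim b=\overline H$. □

Under (R), Proposition 4.1(b) shows that this algorithm achieves the last line of the table in Section 1.

## 6 Illustrative Examples

The following problems are written before the rescaling of Section 2.

**Problem 1** Let $X=[-1,1]^n$, $f_0(x)=\|x\|^2$ and $f(x)=(x_1,\dots,x_m)$. Corollary 4.1(a) applies. For $n=5$ and $m=3$, consider a start outside $S(D)$ with an interior minimizer. The exponent of $1/\varepsilon$ is at least $5/2$ for MSG, exactly $2$ for a standard IMSG run, and exactly $1$ for the branching algorithm.

**Problem 2** Let $X=[-2,2]^n$, $f_0(x)=\|x\|^4-\|x\|^2$ and $f(x)=x$. Here $m=n$ and $\bar u=0$. Take $z_0=(0,c_0)$ with $0<c_0<2/(3\sqrt3)$. Then $L(x,z_0)<0=\overline H$ when $\|x\|=1/\sqrt3$, so $z_0\notin S(D)$ and standard runs exist. By Corollary 4.1(b), every admissible run costs at least order $\varepsilon^{-n/2}$. The branching algorithm costs order $\log(1/\varepsilon)$.

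**Problem 3** Without smoothness, IMSG can attain either extreme. Let $X=[-3,3]^n$, fix a unit vector $e$ and $\lambda\in\{1,2\}$, and put

$$f(x):=\min\{\|x\|,2\},\qquad f_0(x):=-\max\{0,\ 1-2\|x-e\|,\ \lambda(f(x)-1)\}.$$

The data are semialgebraic, $\overline H=0$, and $L=f_0+(c-u)f$. When $c-u=1$,

$$L(x,z)=\min\{f(x),\ f(x)-1+2\|x-e\|,\ f(x)-\lambda(f(x)-1)\}.$$

This is nonnegative and vanishes at $e$. Hence $S(D)=\{(u,c):c\geq0,\ c-u\ge1\}$, and Proposition 3.2 gives $c_\infty-u_\infty=1$.

Start from $z_0=0$. The function $L(\cdot,z_0)=f_0$ is minimized on all of $\{x\in X:\|x\|\ge2\}$, so MSG costs at least order $\varepsilon^{-n}$. Since $-f\le f_0\le0$, we have $\max\{f_0+\varepsilon,f\}\asymp f+\varepsilon$. The optimal cost is therefore of order $\log(1/\varepsilon)$.

If $\lambda=1$, then $L(x,z_\infty)\asymp\operatorname{dist}(x,\{0,e\})$. By Theorem 3.1(b), every standard run costs order $\log(1/\varepsilon)$, an exponential saving over MSG. If $\lambda=2$, then $L(\cdot,z_\infty)$ vanishes on $\{x\in X:\|x\|\ge2\}$. By Theorem 3.1(a), every admissible run costs at least order $\varepsilon^{-n}$, as much as a uniform grid search.
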